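\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Multi-Level Markov Chain\\
Monte Carlo Adaptive Gradient Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-level Monte Carlo reduces the bias of Markov chain gradient estimators at a logarithmic cost, but the resulting estimators are not uniformly bounded. Godichon-Baggioni, Lang, Le Corff, Stoehr and Surendran gave convergence bounds for three algorithms driven by these estimators: preconditioned stochastic gradient descent, Adagrad and AMSGrad. We derive all three from one elementary inequality, with the same assumptions and with constants that are no larger. For AMSGrad, which is the difficult case, the changes of the preconditioner, the decay of the step sizes and the final momentum are controlled together by one telescoping sum. The proof also shows that Adagrad attains the rate $\mathcal{O}((\log N)^2/\sqrt N)$ without a third moment assumption.
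\end{abstract}

\section{Introduction}

Many estimation problems amount to minimizing a smooth function $V:\R^d\to\R$ whose gradient is an expectation that can only be approximated with a Markov chain. Averaging over $T$ steps of the chain typically leaves a bias of order $1/T$. Randomized Multi-Level Monte Carlo \citep[MLMC,][]{giles2008,dorfman2022} achieves the same bias with $\mathcal{O}(\log T)$ steps on average. The estimator then has a second moment of order $\log T$, although it can take values of order $T$.

\citet{source} combine this estimator with adaptive preconditioning. Their main result is the rate $\mathcal{O}((\log N)^2/\sqrt N)$ for the expected squared gradient norm after $N$ iterations. It consists of three non-asymptotic bounds, for predictable preconditioners, Adagrad and AMSGrad (their Theorems 3.1, 3.3 and 3.5). The first two are deduced from a general theorem of \citet{surendran2024}. The third has a separate and much longer proof. As in \citet{zhou2018} and \citet{chen2019}, the function $V$ is expanded along an auxiliary extrapolated sequence. This produces five error terms, which are bounded one at a time.

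Shorter treatments of momentum are known for unbiased and bounded gradients, and these are the closest to ours. \citet[Theorem 4]{alacaoglu2020} avoid the auxiliary sequence by solving the momentum recursion for the current gradient, under a condition linking the two averaging parameters. \citet[Theorem 5.3]{zhang2026} analyze a related method and obtain the same curvature coefficient as in our Lemma~\ref{lem:descent}. They bound the error due to adaptivity by the total variation of the effective step, multiplied by the square of an almost sure bound on the estimator. For MLMC, an almost sure bound would introduce powers of $T$ where only $\log T$ is allowed.

In this paper, we give a short argument that needs no such bound. Our contributions are the following.
\begin{itemize}
\item We prove the three theorems from a single descent inequality (Lemma~\ref{lem:descent}), which leaves one residual term to bound in each case. No earlier convergence result is used.
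\item For AMSGrad, we set the last preconditioner to zero. This does not affect the quantity to be bounded, and it removes the boundary term due to momentum. The residual is then bounded along each trajectory by the telescoping inequality \eqref{eq:key}. These two steps are the main simplification.
\item We recover the AMSGrad constants exactly as they are stated by \citet{source}. Their derivation uses a moment estimate that is incorrect as written (Remark~\ref{rem:moment}), so this also closes a gap.
\item We gain a factor $2$ in the first two bounds, and we give an Adagrad bound that uses only second moments.
\end{itemize}
The remaining ingredients are known. The random stopping index is that of \citet{ghadimi2013}. Comparing the Adagrad matrix with a predictable one is an idea of \citet{ward2019}, and we use the same comparison matrix as \citet{source}. Comparing the AMSGrad matrix with its predecessor follows \citet{zhou2018} and \citet{chen2019}. We rewrite the gradient in terms of the momentum as \citet{alacaoglu2020} do. Consecutive values of $V$ are used to control momentum by \citet{ghadimi2015} and \citet{defazio2020}.

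Section~\ref{sec:setting} defines the algorithms and Section~\ref{sec:results} states the bounds. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Multi-level adaptive algorithms}
\label{sec:setting}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm and $x_{n,i}$ for the $i$-th coordinate of a vector $x_n$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semi-definite. The minimum of two real numbers is $a\wedge b$.

\paragraph{The gradient estimator.}
Let $V$ have a minimizer $\theta^*$, and suppose that $\nabla V(\theta)=\int H_\theta(x)\,\pi_\theta(\mathrm{d}x)$, where $\pi_\theta$ is the invariant probability of a Markov kernel $P_\theta$. At iteration $n\ge0$, one draws a chain $\mathbf X^{(n+1)}=(X^{(n+1)}_j)_{j\ge1}$ with kernel $P_{\theta_n}$, and an independent level $K_{n+1}$ with $\mathbb P[K_{n+1}=k]=2^{-k}$ for $k\ge1$. Given a truncation level $T_{n+1}$, and writing $t=2^{K_{n+1}}$, the MLMC estimator is
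\begin{equation}
\label{eq:mlmc}
g_n=H_n^{(1)}+t\big(H_n^{(t)}-H_n^{(t/2)}\big)\mathbf 1_{t\le T_{n+1}},
\qquad
H_n^{(p)}=\frac1p\sum_{j=1}^pH_{\theta_n}\big(X_j^{(n+1)}\big).
\end{equation}
Let $\F_n=\sigma(K_1,\mathbf X^{(1)},\dots,K_n,\mathbf X^{(n)})$, with $\F_0$ trivial.

\paragraph{The adaptive recursion.}
Fix $\theta_0\in\R^d$, positive step sizes $(\gamma_n)_{n\ge1}$ and a momentum parameter $\rho\in[0,1)$, which is denoted by $\rho_1$ in \citet{source}. Starting from $m_{-1}=0$, all three algorithms take the form
\begin{equation}
\label{eq:rec}
m_n=\rho m_{n-1}+(1-\rho)g_n,\qquad
u_n=\gamma_{n+1}A_nm_n,\qquad
\theta_{n+1}=\theta_n-u_n,
\end{equation}
where the matrix $A_n$ is $\F_{n+1}$-measurable. In particular, $\theta_n$ is $\F_n$-measurable.

\section{Convergence results}
\label{sec:results}

We work under the assumptions of \citet{source}, in which $L,G,c_1,c_2,c_3$ are positive constants.
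\begin{itemize}
\item[\textbf{A1}] The gradient $\nabla V$ is $L$-Lipschitz.
\item[\textbf{A2}] For all $\theta$ and $x$, $\norm{H_\theta(x)}\le G$.
\item[\textbf{A3}] For all $n\ge0$,
\[
\norm{\E[g_n\mid\F_n]-\nabla V(\theta_n)}\le\frac{c_1G}{T_{n+1}},
\qquad
\E\norm{g_n}^2\le c_2G^2\log T_{n+1}.
\]
\item[\textbf{A4}] For all $n\ge0$, $\E\norm{g_n}^3\le c_3G^3\sqrt{T_{n+1}}$.
\end{itemize}
Note that A2 implies $\norm{\nabla V}\le G$, and that A3 forces $T_n\ge1$.

Given $N\ge1$ and non-negative weights $(\lambda_n)$, specified in each theorem, let $R$ be independent of the algorithm with
\begin{equation}
\label{eq:R}
\mathbb P[R=n]=\frac{\gamma_{n+1}\lambda_{n+1}}{\varpi_N}\quad(0\le n\le N),
\qquad
\varpi_N=\sum_{n=0}^N\gamma_{n+1}\lambda_{n+1}.
\end{equation}
We use the abbreviations
\[
\Delta=V(\theta_0)-V(\theta^*),\qquad
s_n=c_2G^2\gamma_n^2\log T_n,\qquad
\omega_n=1-\frac{\gamma_{n+1}^2}{\gamma_n^2}.
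\]

\subsection{Convergence with predictable preconditioners}

The first bound applies when $A_n$ is chosen before $g_n$ is drawn.
\begin{itemize}
\item[\textbf{A5}] Each $A_n$ is symmetric and $\F_n$-measurable, and $\underline\lambda_{n+1}I_d\preceq A_n\preceq\overline\lambda_{n+1}I_d$ for deterministic positive numbers $\underline\lambda_{n+1}$ and $\overline\lambda_{n+1}$.
\end{itemize}

\begin{theorem}
\label{th:gen}
Let $\rho=0$ and assume A1--A3 and A5. For $N\ge1$, define $R$ by \eqref{eq:R} with $\lambda_n=\underline\lambda_n$. Then
\[
\varpi_N\,\E\norm{\nabla V(\theta_R)}^2\le
\Delta+c_1G^2\sum_{n=1}^{N+1}\frac{\gamma_n\overline\lambda_n}{T_n}
+\frac L2\sum_{n=1}^{N+1}\overline\lambda_n^2s_n.
\]
\end{theorem}

Theorem 3.1 of \citet{source} is this inequality with the right-hand side doubled.

\subsection{Convergence of Adagrad and AMSGrad}

\paragraph{Adagrad.}
The multi-level version of Adagrad \citep{duchi2011} uses a positive sequence $(\varepsilon_n)_{n\ge1}$ and clipping thresholds $(M_n)_{n\ge0}$. It is the recursion \eqref{eq:rec} with $\rho=0$ and the diagonal matrices
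\begin{equation}
\label{eq:adagrad}
(A_n)_{ii}=\Big(\varepsilon_{n+1}^{-2}+\frac1{n+1}\sum_{k=0}^n\big(g_{k,i}^2\wedge M_k^2\big)\Big)^{-1/2}.
\end{equation}

\begin{theorem}
\label{th:ada}
Assume A1--A4. For $N\ge1$, define $R$ by \eqref{eq:R} with $\lambda_1=\varepsilon_1$ and $\lambda_{n+1}=(\varepsilon_{n+1}^{-2}+\max_{k<n}M_k^2)^{-1/2}$ for $n\ge1$. Then
\[
\varpi_N\,\E\norm{\nabla V(\theta_R)}^2\le
\Delta+c_1G^2\sum_{n=1}^{N+1}\frac{\gamma_n\varepsilon_n}{T_n}
+\frac L2\sum_{n=1}^{N+1}\varepsilon_n^2s_n
+\frac{c_3G^4}{2}\sum_{n=1}^{N+1}\frac{\gamma_n\varepsilon_n^3\sqrt{T_n}}{n}.
\]
Under A1--A3 alone, the inequality holds with the last term replaced by
\[
\frac{c_2G^3}{2}\sum_{n=1}^{N+1}\frac{\gamma_n\varepsilon_n^2\log T_n}{\sqrt n}.
\]
\end{theorem}

The first bound is at most half of that in Theorem 3.3 of \citet{source}.

\paragraph{AMSGrad.}
The multi-level version of AMSGrad \citep{reddi2018} uses $\rho,\rho_2\in[0,1)$, $\delta>0$ and a positive non-decreasing sequence $(\varepsilon_n)_{n\ge1}$. It is the recursion \eqref{eq:rec} with the diagonal matrices defined by $W_{-1}=0$ and
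\begin{equation}
\label{eq:amsgrad}
W_{n,i}=\rho_2W_{n-1,i}+(1-\rho_2)\big(g_{n,i}^2\wedge\varepsilon_{n+1}\big),
\qquad
(A_n)_{ii}=\Big(\delta+\max_{0\le k\le n}W_{k,i}\Big)^{-1/2}.
\end{equation}
The next statement is Theorem 3.5 of \citet{source}, with the constants of their Appendix B.4.

\begin{theorem}
\label{th:ams}
Assume A1--A3, with $(\gamma_n)$ non-increasing and $(T_n)$ non-decreasing. For $N\ge1$, define $R$ by \eqref{eq:R} with $\lambda_1=0$ and $\lambda_{n+1}=(\delta+\varepsilon_n(1-\rho_2^n))^{-1/2}$ for $n\ge1$. Then
\begin{multline*}
\varpi_N\,\E\norm{\nabla V(\theta_R)}^2\le
\Delta+b_0+b_1\sum_{n=1}^N\frac{\gamma_{n+1}}{T_{n+1}}
+b_2\sum_{n=1}^N\gamma_{n+1}^2\log T_{n+1}\\
+b_3\sum_{n=1}^N(1-\rho^n)\gamma_n^2\log T_n
+b_4\sum_{n=1}^N\omega_n,
\end{multline*}
where
\begin{gather*}
b_0=\frac{dG}{2\delta(1-\rho)}+\gamma_1G^2\sqrt{\frac d\delta}\,(1+2\log_2T_1)+\frac{Ls_1}{\delta},
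\qquad
b_1=\frac{c_1G^2}{\sqrt\delta},\\
b_2=c_2G^2\Big(\frac{1+2L}{2\delta}+G\Big),\qquad
b_3=c_2G^2\Big(\frac{\rho^2(L^2+2L)}{2\delta(1-\rho)}+\frac{\rho G}2\Big),\qquad
b_4=\frac{d\rho G}{2\delta(1-\rho)}.
\end{gather*}
\end{theorem}

\begin{corollary}
\label{cor:rate}
Assume A1--A3, and let $\gamma_n\propto n^{-1/2}$ and $T_n\propto n^\alpha$ with $\alpha\ge1/2$. Then
\[
\E\norm{\nabla V(\theta_R)}^2=\mathcal O\Big(\frac{(\log N)^2}{\sqrt N}\Big)
\]
in the setting of Theorem~\ref{th:gen} with constant $\underline\lambda_n$ and $\overline\lambda_n$, for Adagrad with constant $\varepsilon_n$ and $M_n$, and for AMSGrad with constant $\varepsilon_n$.
\end{corollary}

For Adagrad, \citet{source} obtain this rate under the additional conditions A4 and $\alpha\le1$.

\section{Discussion}

In each algorithm, $u_n-\rho u_{n-1}$ is a gradient step with a predictable preconditioner, up to a residual. The residual vanishes under A5, and the proof is then the classical one for stochastic gradient descent. For Adagrad, it is small because the newest gradient has weight $1/(n+1)$. For AMSGrad, it can be large at a given iteration, but monotonicity controls its sum through $\sum_n\gamma_{n+1}^2\norm{g_n}^2$. This is why second moments suffice.

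Assumptions A3 and A4 are hypotheses here, as they are in the original theorems. Checking them for a given Markov kernel is a separate question, treated in Proposition 3.7 of \citet{source}, which we neither use nor reprove. The form \eqref{eq:mlmc} of the estimator enters only once, to express the cost of the first AMSGrad step as it appears in $b_0$.

\appendix

\section{Proofs of the convergence bounds}
\label{sec:proofs}

\subsection{A common descent inequality}

We set $\theta_{-1}=\theta_0$ and $u_{-1}=0$.

\begin{lemma}
\label{lem:descent}
Assume A1--A3. Consider \eqref{eq:rec} with bounded matrices $A_0,\dots,A_N$, and suppose that $\rho=0$ or $A_N=0$. For $0\le n\le N$, let $B_n$ be symmetric and $\F_n$-measurable, with $\lambda_{n+1}I_d\preceq B_n\preceq\Lambda_{n+1}I_d$ for deterministic $\lambda_{n+1},\Lambda_{n+1}\ge0$. Define the residual
\[
r_n=(1-\rho)\gamma_{n+1}B_ng_n-(u_n-\rho u_{n-1}).
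\]
Then, with $R$ as in \eqref{eq:R},
\[
\varpi_N\,\E\norm{\nabla V(\theta_R)}^2\le
\Delta+c_1G^2\sum_{n=1}^{N+1}\frac{\gamma_n\Lambda_n}{T_n}
+\frac{L(1+\rho)}{2(1-\rho)}\sum_{n=0}^N\E\norm{u_n}^2
+\frac G{1-\rho}\sum_{n=0}^N\E\norm{r_n}.
\]
\end{lemma}

\begin{proof}
Write $V_n=V(\theta_n)$. By A1, for every $\theta\in\R^d$,
\[
\ps{\nabla V(\theta_n)}{\theta_n-\theta}\le V_n-V(\theta)+\frac L2\norm{\theta_n-\theta}^2.
\]
Add this inequality at $\theta=\theta_{n+1}$ to $\rho$ times the same inequality at $\theta=\theta_{n-1}$:
\[
\ps{\nabla V(\theta_n)}{u_n-\rho u_{n-1}}\le
V_n-V_{n+1}+\rho(V_n-V_{n-1})+\frac L2\big(\norm{u_n}^2+\rho\norm{u_{n-1}}^2\big).
\]
Sum over $0\le n\le N$. By hypothesis $\rho V_N=\rho V_{N+1}$, so the values of $V$ add up to $(1-\rho)(V_0-V_{N+1})\le(1-\rho)\Delta$. Since $\norm{\nabla V}\le G$, the definition of $r_n$ gives
\[
\sum_{n=0}^N\gamma_{n+1}\ps{\nabla V(\theta_n)}{B_ng_n}\le
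\Delta+\frac{L(1+\rho)}{2(1-\rho)}\sum_{n=0}^N\norm{u_n}^2+\frac G{1-\rho}\sum_{n=0}^N\norm{r_n}.
\]
All terms are integrable by A3. The claim follows by taking expectations, because A3 also gives
\[
\E\big[\ps{\nabla V(\theta_n)}{B_ng_n}\mid\F_n\big]
=\ps{B_n\nabla V(\theta_n)}{\E[g_n\mid\F_n]}
\ge\lambda_{n+1}\norm{\nabla V(\theta_n)}^2-\frac{c_1G^2\Lambda_{n+1}}{T_{n+1}}.
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:gen}}

Apply Lemma~\ref{lem:descent} with $\rho=0$, $B_n=A_n$ and $\Lambda_n=\overline\lambda_n$. Then $r_n=0$ and $\E\norm{u_n}^2\le\overline\lambda_{n+1}^2s_{n+1}$. \qed

\subsection{Proof of Theorem \ref{th:ada}}

Define $B_n$ by \eqref{eq:adagrad} with the term $k=n$ omitted. It is $\F_n$-measurable and satisfies $\lambda_{n+1}I_d\preceq B_n\preceq\varepsilon_{n+1}I_d$. Also, $\E\norm{u_n}^2\le\varepsilon_{n+1}^2s_{n+1}$. For each $i$, we have $(A_n)_{ii}=(B_n)_{ii}(1+x^2)^{-1/2}$ with $0\le x\le\varepsilon_{n+1}\norm{g_n}/\sqrt{n+1}$. For $p\in\{1,2\}$,
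\[
1-\frac1{\sqrt{1+x^2}}=\frac{x^2}{1+x^2+\sqrt{1+x^2}}\le\frac{x^p}2,
\]
because the denominator is at least $2$ and at least $2x$. Hence
\[
\norm{r_n}=\gamma_{n+1}\norm{(B_n-A_n)g_n}
\le\frac{\gamma_{n+1}\,\varepsilon_{n+1}^{p+1}\,\norm{g_n}^{p+1}}{2(n+1)^{p/2}}.
\]
Lemma~\ref{lem:descent} gives the first bound with $p=2$ and A4, and the second with $p=1$ and A3. \qed

\subsection{Proof of Theorem \ref{th:ams}}

\paragraph{Preliminary reduction.}
The iterates $\theta_0,\dots,\theta_N$ and the estimators $g_0,\dots,g_N$ are computed without using $A_N$. We may therefore replace $A_N$ by $0$. By \eqref{eq:amsgrad}, we then have
\[
\delta^{-1/2}I_d\succeq A_0\succeq\dots\succeq A_{N-1}\succeq A_N=0.
\]
Moreover, $W_{k,i}\le\varepsilon_n(1-\rho_2^n)$ for $k<n$, since $(\varepsilon_n)$ is non-decreasing. Lemma~\ref{lem:descent} thus applies with $B_0=0$ and $\Lambda_1=0$, and with $B_n=A_{n-1}$ and $\Lambda_{n+1}=\delta^{-1/2}$ for $1\le n\le N$.

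\paragraph{Bounding the steps.}
The vector $m_{n-1}$ is a combination of $g_0,\dots,g_{n-1}$ with non-negative weights of sum $1-\rho^n$. As $(T_n)$ is non-decreasing, Minkowski's inequality and A3 give
\begin{equation}
\label{eq:steps}
\E\norm{u_{n-1}}^2\le(1-\rho^n)^2s_n/\delta\quad(1\le n\le N),
\qquad\text{while } u_N=0.
\end{equation}

\paragraph{Bounding the residuals.}
We have $r_0=-(1-\rho)\gamma_1A_0g_0$. By \eqref{eq:mlmc} and A2, $\E\norm{g_0}\le G+\sum_{1\le k\le\log_2T_1}2^{-k}\,2^{k+1}G$, so
\begin{equation}
\label{eq:first}
\E\norm{r_0}\le(1-\rho)\gamma_1\delta^{-1/2}G\,(1+2\log_2T_1).
\end{equation}
For $1\le n\le N$, substituting $(1-\rho)g_n=m_n-\rho m_{n-1}$ gives
\[
r_n=\gamma_{n+1}(A_{n-1}-A_n)m_n+\rho(\gamma_n-\gamma_{n+1})A_{n-1}m_{n-1}.
\]
Fix a coordinate $i$, and put $a_n=\sqrt\delta\,(A_n)_{ii}\in[0,1]$ and $q_n=a_n\gamma_{n+1}^2m_{n,i}^2\ge0$. Using $0\le\gamma_n-\gamma_{n+1}\le\omega_n\gamma_n$ and $2|x|/\sqrt\delta\le\delta^{-1}+x^2$, we get
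\begin{align}
2|r_{n,i}|
&\le(a_{n-1}-a_n)\big(\delta^{-1}+\gamma_{n+1}^2m_{n,i}^2\big)
+\rho\,\omega_na_{n-1}\big(\delta^{-1}+\gamma_n^2m_{n-1,i}^2\big)\notag\\
&=\frac{a_{n-1}-a_n+\rho\,\omega_na_{n-1}}{\delta}+\rho q_{n-1}-q_n
+a_{n-1}\gamma_{n+1}^2\big(m_{n,i}^2-\rho m_{n-1,i}^2\big)\notag\\
&\le\frac{a_{n-1}-a_n+\rho\,\omega_n}{\delta}+\rho(q_{n-1}-q_n)
+(1-\rho)\gamma_{n+1}^2g_{n,i}^2.
\label{eq:key}
\end{align}
The equality uses $\omega_n\gamma_n^2=\gamma_n^2-\gamma_{n+1}^2$. The last line uses the convexity bound $m_{n,i}^2\le\rho m_{n-1,i}^2+(1-\rho)g_{n,i}^2$. The differences in \eqref{eq:key} telescope, with $a_0\le1$ and $q_0\le(1-\rho)^2\gamma_1^2g_{0,i}^2$. Summing over $n$ and $i$, and using $\norm{r_n}\le\sum_i|r_{n,i}|$ and A3, we obtain
\begin{equation}
\label{eq:res}
2\sum_{n=1}^N\E\norm{r_n}\le
\frac d\delta\Big(1+\rho\sum_{n=1}^N\omega_n\Big)+\rho(1-\rho)^2s_1+(1-\rho)\sum_{n=1}^Ns_{n+1}.
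\end{equation}

\paragraph{Conclusion.}
Inserting \eqref{eq:steps}, \eqref{eq:first} and \eqref{eq:res} in Lemma~\ref{lem:descent} yields
\begin{equation}
\label{eq:final}
\begin{aligned}
\varpi_N\,\E\norm{\nabla V(\theta_R)}^2\le{}&
\Delta+\frac{dG}{2\delta(1-\rho)}+\frac{\gamma_1G^2}{\sqrt\delta}(1+2\log_2T_1)
+b_1\sum_{n=1}^N\frac{\gamma_{n+1}}{T_{n+1}}+b_4\sum_{n=1}^N\omega_n\\
&+\frac{L(1+\rho)}{2\delta(1-\rho)}\sum_{n=1}^N(1-\rho^n)^2s_n
+\frac{\rho G}2(1-\rho)s_1+\frac G2\sum_{n=2}^{N+1}s_n.
\end{aligned}
\end{equation}
It remains to compare the second line with the stated constants. The coefficient of $s_1$ is at most $L/\delta+\rho G(1-\rho)/2$. It is covered by the last term of $b_0$ and the first term of the $b_3$ sum. Next, $2\rho L\le1+\rho^2L^2$ gives
\[
\frac{L(1+\rho)}{1-\rho}=L+2\rho L+\frac{2\rho^2L}{1-\rho}
\le1+L+\frac{\rho^2(L^2+2L)}{1-\rho}.
\]
So for $2\le n\le N$ the coefficient of $s_n$ is at most $(b_2+(1-\rho^n)b_3)/(c_2G^2)$. The coefficient of $s_{N+1}$ is $G/2\le b_2/(c_2G^2)$. Since $s_n=c_2G^2\gamma_n^2\log T_n$, the theorem follows. \qed

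\begin{remark}
\label{rem:moment}
Lemma B.1 of \citet{source} states that $\E\norm{m_{n-1}}^2\le c_2G^2(1-\rho)(1-\rho^n)\log T_n$. This fails for $0<\rho<1$. Take $d=1$, $H_\theta(x)=V'(\theta)=\max\{-1,\theta\wedge1\}$, $G=1$, $T_n=2$ and $c_2=1/\log2$. For large $\theta_0$ we have $g_0=g_1=1$, so $m_1^2=(1-\rho^2)^2>(1-\rho)(1-\rho^2)$. The correct factor is $(1-\rho^n)^2$, as in \eqref{eq:steps}. The proof above shows that their theorem nevertheless holds with its stated constants.
\end{remark}

\subsection{Proof of Corollary \ref{cor:rate}}

In each case $\inf_{n\ge2}\lambda_n>0$, so $\varpi_N\ge c\sqrt N$ for some $c>0$. The terms $\gamma_n/T_n$ and $\omega_n$ are $\mathcal O(1/n)$, while $s_n$ and $\gamma_nn^{-1/2}\log T_n$ are $\mathcal O((\log n)/n)$. The right-hand sides in Theorem~\ref{th:gen}, in the second bound of Theorem~\ref{th:ada} and in Theorem~\ref{th:ams} are therefore $\mathcal O((\log N)^2)$. \qed

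\end{document}
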